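# THE PRICE OF UNKNOWN COST FUNCTIONS IN THE ACQUISITION AND RETENTION OVER TIME PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for optimal spending on customer acquisition and retention assume that the firm knows what its money buys, although firms rarely do. We determine, up to a logarithmic factor, how much customer equity this ignorance costs in Ditkowski's total cost model. A monopolist starts without customers in a market of $m$ individuals, has a fixed finite horizon and bounded spending rates, and learns only by watching its own market. Its response curves are continuous, monotone and bounded, with diminishing returns, and are otherwise arbitrary. We prove that the minimax loss per individual is of order $m^{-1/4}$. It remains of this order when the only unknown is one parameter of the retention curve. When the retention curve is known and the acquisition curve is not, the order is $m^{-1/3}$. The upper bounds rest on a structural property of optimal plans, which makes the optimal profit stable under errors that are small only on average.

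**Mathematics Subject Classification.** 49N90, 62G05, 62L05, 90B60, 93E35.

## 1. INTRODUCTION

A firm that launches a service must decide how much to spend on winning customers, how much on keeping them, and when. These decisions depend on two response curves: the acquisition rate and the retention rate that a given budget buys. At launch the firm has observed neither, and the only way to observe them is to spend. It must therefore learn and optimize together, in a market that it passes through only once.

The optimization part has received attention. Blattberg and Deighton [5] balanced the two budgets using exponential response curves elicited from managers. Ditkowski [7] analyzed two models in which the budgets vary over the lifetime of a monopoly and the costs are general convex functions. Ben Rhouma and Zaccour [3] solved a diffusion model for subscription services and fitted it to market data. In these works the curves are given when the plan is made. The concluding section of [7] names the obstacle to using such plans: the cost functions are seldom available. Here we ask how much of the optimal customer equity can be earned without them.

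Questions of this kind have been studied mostly for pricing. Besbes and Zeevi [4] considered an unknown demand curve in a market of size $m$, and Wang, Deng and Ye [16] showed that, under regularity assumptions, the relative loss is about $m^{-1/2}$. The closest work to ours is that of Agrawal, Yin and Zeevi [2], who obtained the rate $m^{-1/3}$ for pricing in a Bass diffusion with two unknown parameters. Their analysis uses the concavity of the value function and an explicit optimal price. Huh, Vitercik and Kandasamy [10] learn the response to marketing spending over many repeated rounds. The problem below differs in three ways. Two whole curves are unknown, the control problem is not concave, and retention can be tested only on customers that the firm has already paid to acquire.

### 1.1. The total cost model

Fix a horizon $T$, a margin $p$, and bounds $\gamma,\rho$, all positive and finite. Time is scaled so that the discount rate is 1. A *plan* is a pair of measurable functions $k,c:[0,T]\to[0,1]$, the rates of spending on acquisition and on retention, divided by the market size. Any other common cap on spending can be scaled to 1 by changing $p$.

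The acquired fraction $a$ of the market and the fraction $x$ of acquired customers who are still active satisfy

$$a'=G(k)(1-a),\qquad x'=-W(c)\,x,\qquad a(0)=0,\quad x(0)=1. \tag{1.1}$$

Thus $a=1-e^{-u}$ and $x=e^{-y}$, where $u(t)=\int_0^tG(k)\,ds$ and $y(t)=\int_0^tW(c)\,ds$. The active customers form the fraction $n=ax$ of the market. The normalized customer equity and its optimum are

$$E_{G,W}(k,c)=\int_0^Te^{-t}\,(pn-k-c)\,dt,\qquad E^*(G,W)=\sup_{k,c}E_{G,W}(k,c). \tag{1.2}$$

The response curves belong to the classes

$$\mathcal G=\{G:[0,1]\to[0,\gamma]\ \text{continuous, nondecreasing, concave}\},$$
$$\mathcal W=\{W:[0,1]\to[0,\rho]\ \text{continuous, nonincreasing, convex}\}.$$

This is the total cost model (2.5)–(2.7) of [7], with capped spending as the control. In the notation of that paper, $G$ is a multiple of the inverse cost function $K^{-1}$, and $W$ is $\rho(1-C^{-1})$ truncated at zero. We assume no smoothness. The value $W=0$, the "blitz" of [7], is allowed.

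### 1.2. A market of $m$ individuals

Give individual $i$ two thresholds $\xi_i,\zeta_i$. All $2m$ thresholds are independent standard exponential variables. The individual has been *acquired* by time $t$ if $\xi_i\le u(t)$, and is *active* if also $\zeta_i>y(t)$. As in (1.1), retention affects all cohorts alike, so an individual may leave at the moment of acquisition.

The firm knows $m,T,p,\gamma,\rho$, and it sees who has been acquired and who is active. A *policy* $\pi$ chooses $k(t)$ and $c(t)$ from the observations before $t$ and an independent random seed. Let $n_m(t)$ be the active fraction of the market. The *regret* is

$$\mathcal R_m(\pi;G,W)=E^*(G,W)-\mathbb E\int_0^Te^{-t}\,(pn_m-k-c)\,dt .$$

Throughout, $L=\log m$ and $m$ is sufficiently large. The constants in $\lesssim,\gtrsim,\asymp,O(\cdot)$, and the positive constants $\kappa$ and $B$, depend only on $T,p,\gamma,\rho$. Their values may change from line to line.

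Kiefer's inequality for empirical distribution functions in the plane [11] gives

$$\mathbb P(\Delta>s)\lesssim e^{-ms^2},\qquad \Delta=\sup_{u,y\ge0}\Big|\tfrac1m\#\{i:\xi_i\le u,\ \zeta_i>y\}-(1-e^{-u})e^{-y}\Big|. \tag{1.3}$$

Under any policy we have $|n_m-n|\le\Delta$, where $n$ is computed from the realized spending. Hence

$$\mathcal R_m(\pi;G,W)=\mathbb E\big[E^*(G,W)-E_{G,W}(k,c)\big]+O(m^{-1/2}). \tag{1.4}$$

In particular, the best expected equity of a fully informed firm is $E^*+O(m^{-1/2})$.

### 1.3. The price of unknown cost functions

**Theorem 1.1.** *Fix $T,p,\gamma,\rho>0$. For all sufficiently large $m$ the following hold.*

(i) *If both curves are unknown, then*
$$m^{-1/4}\ \lesssim\ \inf_\pi\ \sup_{G\in\mathcal G,\,W\in\mathcal W}\mathcal R_m(\pi;G,W)\ \lesssim\ m^{-1/4}\log^3m .$$
*The lower bound holds even if $G$ is a known exponential curve and $W$ is known to be one of two exponential curves, depending on $m$, that differ only in their retention ceiling.*

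(ii) *If the retention curve is known, then*
$$m^{-1/3}\ \lesssim\ \sup_{W\in\mathcal W}\ \inf_\pi\ \sup_{G\in\mathcal G}\mathcal R_m(\pi;G,W)\ \lesssim\ m^{-1/3}\log^3m .$$

The exponents can be understood as follows. A firm that can afford to waste $\varepsilon$ may watch all $m$ prospects for a time $\varepsilon$. To test retention it must first buy customers. It can afford $m\varepsilon$ of them, and can again watch them for a time $\varepsilon$. Comparing two strategies to accuracy $\varepsilon$ takes at least $\varepsilon^{-2}$ observations. The two balances are $m\varepsilon=\varepsilon^{-2}$ and $m\varepsilon^2=\varepsilon^{-2}$.

The main difficulty is that $\varepsilon^{-2}$ observations must suffice for a whole curve. Estimating a convex curve uniformly on a grid takes about $\varepsilon^{-5/2}$ observations, and this route leads to the rate $m^{-2/9}$. We instead estimate the Legendre transform of the curve in a weak norm. We then prove that the optimal equity is stable in that norm, because the shadow price of retention along an optimal plan cannot linger near any one value.

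Several tools are borrowed. The search in Proposition 3.1 adapts that of Agarwal et al. [1], and Proposition 3.2 uses multilevel Monte Carlo [8,9]. The exchange of plans in Proposition 2.3 is in the spirit of Topkis [15]. The lower bounds are placed at an indifference point of the kind studied by Skiba [14]. That an optimal value can be easier to learn than an optimal policy was shown for linear contextual bandits in [12].

In Section 2 the deterministic model is analyzed. Section 3 constructs the policies, and Section 4 proves the lower bounds. Conclusions are given in Section 5.

## 2. THE MODEL WITH KNOWN RESPONSE CURVES

Let $F$ stand for either $W$ or $-G$, and put $M=\max(\gamma,\rho)$. Then $F$ is convex and nonincreasing, and both its absolute value and its oscillation are at most $M$. Define

$$H_F(q)=\min_{0\le z\le1}\,[z+qF(z)],\qquad \ell_F(z,q)=z+qF(z)-H_F(q)\ge0 .$$

The function $H_F$ is concave and $M$-Lipschitz, and $H_F(0)=0$. For a spending path $z(t)$ and a price path $R(t)$, put

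$$\Gamma_F(z,R)=\int_0^Te^{-t}\,\ell_F(z(t),R(t))\,dt .$$

Let $\mathcal V$ be the set of Lipschitz functions $v$ on $[0,T]$ with $v(0)=0$ and $0\le v'\le\gamma$. For a plan and for $v\in\mathcal V$, define

$$Q(t)=p\int_t^Te^{t-s}n(s)\,ds,\qquad P_v(t)=p\int_t^Te^{t-s}e^{-v(s)}x(s)\,ds .$$

The functions $Q$ and $P_u$ are the shadow prices of retention and of acquisition. Both $Q$ and $P_v$ take values in $[0,p]$ and are $p$-Lipschitz. Since $e^{-v}x$ is nonincreasing,

$$P_v'=P_v-pe^{-v}x\le-pe^{t-T}e^{-v}x\le-\kappa . \tag{2.1}$$

The same formula shows that $P_v'$ has Lipschitz constant $O(1)$.

### 2.1. Analysis of the total cost model

**Proposition 2.1.** *An optimal plan exists, and so does an optimal $k$ for each fixed $c$. If $k$ is optimal for $c$, then $\Gamma_{-G}(k,P_u)=0$ and $a$ is concave. If $(k,c)$ is optimal, then also $\Gamma_W(c,Q)=0$.*

**Proof.** Take a maximizing sequence. Along a subsequence, $k_j,c_j,G(k_j),W(c_j)$ converge weakly in $L^2$ to $k,c,g,w$. Concavity and convexity give $g\le G(k)$ and $w\ge W(c)$. The paths $u_j,y_j$ converge uniformly, and revenue increases with $u$ and decreases with $y$. So $(k,c)$ is optimal. The same argument applies with $c$ fixed.

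The identities $\Gamma=0$ are Pontryagin's maximum principle for the states $u,y$, whose adjoint variables are $e^{-t}P_u$ and $-e^{-t}Q$. Thus $k(t)$ minimizes $z-P_u(t)G(z)$ for almost every $t$. Comparing two such times gives

$$\big(P_u(s)-P_u(t)\big)\big(G(k(s))-G(k(t))\big)\ge0 .$$

By (2.1), $G(k(t))$ is nonincreasing outside a null set. Hence $u$ is concave, and so is $a=1-e^{-u}$. ∎

**Proposition 2.2.** (a) *Let $(k,c)$ be optimal for $(G,W)$, with shadow price $Q$. For every $\tilde W\in\mathcal W$ and every retention spending $\tilde c$,*

$$E_{G,\tilde W}(k,\tilde c)\ge E^*(G,W)-\Gamma_{\tilde W}(\tilde c,Q)+\int_0^Te^{-t}(H_W-H_{\tilde W})(Q)\,dt . \tag{2.2}$$

(b) *Fix $W$ and put*
$$D_G(c,v)=\int_0^Te^{-t}\big[px\,(1-e^{-v}-ve^{-v})-c-H_{-G}(P_v)\big]\,dt .$$
*For every plan and every $v\in\mathcal V$,*

$$D_G(c,v)-\Gamma_{-G}(k,P_v)-E_{G,W}(k,c)\ \asymp\ \|u-v\|_{L^2}^2 . \tag{2.3}$$

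*Moreover $\max_kE_{G,W}(k,c)=\min_vD_G(c,v)$, and the minimum is attained at the path $u$ of any maximizing $k$.*

**Proof.** (a) Let $\tilde y=\int_0^t\tilde W(\tilde c)\,ds$. We have $e^{-\tilde y}\ge e^{-y}(1+y-\tilde y)$. Changing the order of integration gives

$$E_{G,\tilde W}(k,\tilde c)-E_{G,W}(k,c)\ge\int_0^Te^{-t}\big[c+QW(c)-\tilde c-Q\tilde W(\tilde c)\big]\,dt .$$

Now use $\Gamma_W(c,Q)=0$.

(b) By Taylor's formula,
$$1-e^{-u}=1-e^{-v}+e^{-v}(u-v)-\tfrac12e^{-\vartheta}(u-v)^2,\qquad 0\le\vartheta\le\gamma T .$$
Also $p\int e^{-t}xe^{-v}u\,dt=\int e^{-t}P_vG(k)\,dt$. These two formulas give (2.3). In particular $E_{G,W}(k,c)\le D_G(c,v)$ always. By Proposition 2.1, equality holds when $k$ is maximizing and $v=u$. ∎

Unlike $P_v$, the price $Q$ is not monotone. The next proposition shows that it cannot be flat.

**Proposition 2.3.** *Let $(k,c)$ be optimal, with $A=a(T)>0$. There is $t_*\in[0,T]$ such that*

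$$n'\ge\kappa A\ \text{ a.e. on }[0,t_*],\qquad Q'\le-\kappa A\ \text{ on }[t_*,T].$$

**Proof.** Put $\sigma=\frac12e^{-(1+\rho)T}$, so that $e^{-T}n(T)\ge2\sigma A$. Since $a$ is concave, $a>0$ on $(0,T]$. Let $t_*$ be the infimum of the times $t_0\in(0,T)$ at which $n$ is differentiable and $n'(t_0)<\sigma n(t_0)$. If there are none, let $t_*=T$.

*Before $t_*$.* Here $n'\ge\sigma n$ almost everywhere. Concavity gives $a'\ge(A-a)/T$, so

$$n'=xa'-W(c)n\ge e^{-\rho T}A/T-(\rho+1/T)\,n .$$

Substituting $n\le n'/\sigma$ gives $n'\ge\kappa A$.

*After $t_*$.* Fix a time $t_0$ as above. For all small $\delta>0$ we have $n(t_0+\delta)\le e^{\sigma\delta}n(t_0)$. We compare the plan with its own time shift. On $[t_0,T]$ put

$$c_1(t)=c(t),\qquad \alpha_1(t)=x(t_0)\,a(t),$$
$$c_2(t)=c(t+\delta),\qquad \alpha_2(t)=x(t_0+\delta)\,a(t+\delta),$$

with $c_2=\alpha_2=0$ for $t>T-\delta$. For a spending path $z$, let $X_z(t)=\exp\big(-\int_{t_0}^tW(z)\,ds\big)$. The tails of an optimal plan are optimal, so $c_i$ maximizes

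$$J_i(z)=\int_{t_0}^Te^{-t}\,(p\,\alpha_iX_z-z)\,dt,\qquad i=1,2 .$$

Since $\log a$ is concave, $\alpha_2/\alpha_1\le n(t_0+\delta)/n(t_0)\le e^{\sigma\delta}$.

Let $c^+=\max(c_1,c_2)$, $c^-=\min(c_1,c_2)$, and

$$\Lambda(t)=\int_{t_0}^t\big(W(c_1)-W(c^+)\big)\,ds=\int_{t_0}^t\big(W(c^-)-W(c_2)\big)\,ds .$$

Then $\Lambda$ is nondecreasing, and it is constant on $[T-\delta,T]$. Furthermore,

$$X_{c^+}=e^\Lambda X_{c_1},\qquad X_{c_2}=e^\Lambda X_{c^-},\qquad X_{c^-}\le X_{c_1},\qquad \alpha_1X_{c_1}=n .$$

Since $c^++c^-=c_1+c_2$, the spending terms cancel in the following sum:

$$\begin{aligned}0&\ge J_1(c^+)-J_1(c_1)+J_2(c^-)-J_2(c_2)\\&=p\int_{t_0}^Te^{-t}(e^\Lambda-1)\,(\alpha_1X_{c_1}-\alpha_2X_{c^-})\,dt\\&\ge p\,(e^{\Lambda(T)}-1)\Big[\int_{T-\delta}^Te^{-t}n\,dt-(e^{\sigma\delta}-1)A\Big].\end{aligned}$$

As $\delta\to0$, the bracket divided by $\delta$ tends to $e^{-T}n(T)-\sigma A>0$. Therefore $\Lambda(T)=0$ for all small $\delta$. This means that $W(c(t))\le W(c(t+\delta))$ for almost every $t\in[t_0,T-\delta]$.

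It follows that $y$ is convex on $[t_0,T]$, so $\log n=\log a-y$ is concave there. Hence $n'\le\sigma n\le\sigma A$ almost everywhere on $[t_0,T]$. Taking the infimum over $t_0$ extends this to $[t_*,T]$. For $t\ge t_*$ we conclude that

$$Q'(t)=p\int_t^Te^{t-s}n'(s)\,ds-pe^{t-T}n(T)\le p\sigma A-2p\sigma A=-p\sigma A. \qquad ∎$$

### 2.2. Estimates

For a continuous function $f$ on $[0,p]$, define the weak norm

$$\|f\|_*=\sup_{0\le q_1<q_2\le p}\ \frac{1}{q_2\sqrt{q_2-q_1}}\,\Big|\int_{q_1}^{q_2}f(q)\,dq\Big| .$$

**Proposition 2.4.** *Let $f$ be continuous, with $|f(q)|\le2Mq$ and $\|f\|_*\le\eta\le\frac12$.*

(a) *For every plan and every $v\in\mathcal V$, $\ \big|\int_0^Te^{-t}f(P_v)\,dt\big|\lesssim\eta$.*

(b) *If $Q$ is the shadow price of an optimal plan for any pair in $\mathcal G\times\mathcal W$, and $A=a(T)$, then*
$$\Big|\int_0^Te^{-t}f(Q)\,dt\Big|\lesssim\sqrt A\ \eta\log(1/\eta).$$

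**Proof.** Let $R$ be a path in $[0,p]$ whose derivative is Lipschitz and bounded away from zero on an interval $J$. Put $\psi=e^{-t}/R'$. The primitive of $f(R)R'$ that vanishes at the left end of $J$ is bounded by $\eta\,(\sup_JR)\,|R(J)|^{1/2}$. Integration by parts gives

$$\Big|\int_Je^{-t}f(R)\,dt\Big|\le\eta\,\big(\sup_JR\big)\,|R(J)|^{1/2}\,\big(\sup_J|\psi|+\operatorname{Var}_J\psi\big). \tag{2.4}$$

Part (a) follows from (2.1) and (2.4) with $J=[0,T]$.

For (b) we may assume $A>0$, since otherwise $Q\equiv0$. We have $0\le Q\le pA$ and $\operatorname{Var}n\le2A$. Hence $Q'=Q-pn$ satisfies $|Q'|\le pA$ and $\operatorname{Var}Q'\lesssim A$.

On $[t_*,T]$ we have $|Q'|\ge\kappa A$, so the last factor in (2.4) is $O(1/A)$. This interval contributes $O(\eta\sqrt A)$.

On $[0,t_*]$, put $\omega=e^{-t}Q'$. Then $|\omega|\le pA$ and, by Proposition 2.3,
$$\omega'=-pe^{-t}n'\le-\kappa A .$$
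For $s=1,\frac12,\frac14,\dots$ and either sign, the set on which $\frac12spA<\pm\omega\le spA$ is therefore an interval $J$ of length $O(s)$. On it, $|Q(J)|\lesssim s^2A$. The function $\psi=e^{-2t}/\omega$ is a product of monotone functions, so the last factor in (2.4) is $O(1/(sA))$. Each such interval thus contributes $O(\eta\sqrt A)$.

Use these intervals for $s\ge\eta$. There are $O(\log(1/\eta))$ of them. The rest of $[0,t_*]$ has length $O(\eta)$, and $|f(Q)|\lesssim A$ there. ∎

## 3. THE MODEL WITH UNKNOWN RESPONSE CURVES

### 3.1. Experiments

A *query* at $z$ with a *panel* of size $\nu$ is the following experiment. The firm holds the relevant spending at $z$ for a time $1/\nu$. For $G$ it watches $\nu$ individuals who have not been acquired, and for $W$ it watches $\nu$ active customers. Anyone who changes status is replaced at once.

By the lack of memory of the thresholds, the changes occur with constant intensity $\nu G(z)$ or $\nu W(z)$. Their number is therefore Poisson with mean $G(z)$ or $W(z)$, independently of the past. After a change of sign in the case of $G$, a query returns a variable $Y$ with mean $F(z)$.

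If a panel cannot be filled, the firm stops spending. In the analysis we instead let it fill the panel with fictitious individuals who earn nothing. We shall check that this is needed only with probability $O(1/m)$. Since payoffs are bounded, events of that probability change the regret by $O(1/m)$.

**Proposition 3.1.** *Let $q\in[0,p]$ and $1\le N\le m$. There is a search that makes $N$ queries $z_1,\dots,z_N$, with answers $Y_1,\dots,Y_N$, such that both*

$$\frac1N\sum_i\ell_F(z_i,q)\qquad\text{and}\qquad\frac1N\sum_i(z_i+qY_i)-H_F(q)$$

*have root mean square $O(qL^{3/2}N^{-1/2})$. The average $\frac1N\sum_i(z_i+qY_i)$ is called the output of the search.*

**Proof.** For $q=0$, query $z=0$. Otherwise let $\varphi(z)=z/q+F(z)$. This convex function has a minimizer in $I=[0,\min(1,qM)]$, and its oscillation on $I$ is at most $2M$.

The search runs in epochs. In each round of an epoch, query the three quartile points of the current interval $I$. Put $d_j=BL/\sqrt j$. By Bernstein's inequality for Poisson variables and a union bound, the following holds with probability at least $1-1/m$: in each of the first $\lceil4L\rceil$ epochs and for each $j\le m$, the three empirical values of $\varphi$ after $j$ rounds are within $d_j$ of the true values. Assume this event.

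End the epoch when the empirical value at one point $z$ exceeds that at another point $z'$ by more than $2d_j$. Then $\varphi(z)>\varphi(z')$. Remove the part of $I$ beyond $z$ on the side away from $z'$. This removes at least a quarter of $I$ and, by convexity, no minimizer.

If the epoch has not ended after round $j$, the three true values are within $4d_j$ of each other. On each quarter of $I$, $\varphi$ lies above the extension of a neighboring chord between two of the points. So each of the three values is within $8d_j$ of $\min\varphi$. The sum of $\varphi(z_i)-\min\varphi$ over an epoch with $N_e$ queries is therefore $O(L\sqrt{N_e})$.

After $\lceil4L\rceil$ epochs we have $|I|\le qM/m$. Spend any remaining queries at the right end of $I$. There $\varphi-\min\varphi\le M/m$, because $F$ is nonincreasing. By the Cauchy–Schwarz inequality,
$$\sum_i\ell_F(z_i,q)\lesssim qL^{3/2}\sqrt N .$$

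On the exceptional event, each term is still at most $2Mq$. This proves the first claim. The second quantity differs from the first by $q$ times an average of $N$ martingale differences of variance at most $M$. ∎

**Proposition 3.2.** *Let $1\le N\le m$. With $O(L^3N)$ queries one can find a curve $\hat F$, in the same class as $F$, such that with probability at least $1-1/m$,*
$$\|H_{\hat F}-H_F\|_*\lesssim L^2N^{-1/2}.$$

**Proof.** Let $2^J\le N<2^{J+1}$. Consider a dyadic subinterval $I$ of $[0,p]$ of length $p2^{-i}$, where $0\le i\le J$. Let $q_I$ be its right end, and put $h=J-i$.

For $1\le j\le h$, define $Z_j$ as follows. Draw $q$ uniformly from $I$. Run the search at this $q$ once with $2^j$ queries and once with $2^{j-1}$ queries, and subtract the second output from the first. Let $Z_0$ be the output of a search with one query at a uniform $q\in I$. Proposition 3.1 and the bound $|H_F(q)|\le Mq$ give
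$$\mathbb EZ_j^2\lesssim q_I^2L^32^{-j}.$$

Average $2^{h-j}$ independent copies of $Z_j$, and add these averages over $0\le j\le h$. This takes at most $2(h+1)2^h$ queries, and the result has variance $O(q_I^2L^42^{-h})$. The expectations telescope to the mean output of a search with $2^h$ queries. That mean is within $O(q_IL^{3/2}2^{-h/2})$ of the average of $H_F$ over $I$.

Multiplying by $|I|$, we obtain an estimate of $\int_IH_F$ with root mean square error at most
$$e_I=BL^2q_I\sqrt{|I|/N}.$$
Take the median of $BL$ independent repetitions. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/m$ the medians are within $2e_I$ of the truth for all the intervals $I$. Summing over $2^i$ intervals at each level $i$, the number of queries is $O(L^3N)$.

Fix a sequence that is uniformly dense in the class of $F$. Let $\hat F$ be its first member whose integrals $\int_IH_{\hat F}$ are all within $3e_I$ of the medians, or its first member if there is none. On the good event, $f=H_{\hat F}-H_F$ satisfies $|\int_If|\le5e_I$ for all these $I$.

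Any interval $[q_1,q_2]$ is a union of at most two such dyadic intervals of each length and at most two remainders. Summing a geometric series, the dyadic pieces contribute $O\big(L^2q_2\sqrt{(q_2-q_1)/N}\big)$. Each remainder has length at most $\min(q_2-q_1,2p/N)$, and $|f|\le2Mq_2$ on it. So the remainders obey the same bound. ∎

**Proposition 3.3.** *Let $R:[0,T]\to[0,\bar R]$ be $p$-Lipschitz, with $\bar R\le p$. Let $1/\nu\le\varepsilon\le1$ and $N=\lceil\nu\varepsilon\rceil\le m$. Starting at time $t_0$ with a panel of size $\nu$, the firm can choose its spending $z$ so that, conditionally on the past,*
$$\mathbb E\,\Gamma_F(z,R)\lesssim t_0+\varepsilon+\bar R\,L^{3/2}N^{-1/2}.$$
*We call this tracking $R$.*

**Proof.** Divide the time after $t_0$ into blocks of $N$ queries. Each block lasts at most $2\varepsilon$. In each block, run the search with $q$ equal to the value of $R$ at the start of the block. The function $\ell_F$ is bounded, and it is $2M$-Lipschitz in $q$. So freezing the price costs $O(\varepsilon)$, and the time before $t_0$ and the last incomplete block cost $O(t_0+\varepsilon)$. Proposition 3.1 bounds the rest. ∎

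Below, all estimated curves are taken from fixed countable dense sets, and one optimal plan is fixed for each pair of curves that may be used. The policies are then measurable.

By (1.3), $\Delta\le\sqrt{L/m}$ with probability $1-O(1/m)$. On this event, at least
$$\nu_0=\lfloor me^{-\gamma T}/2\rfloor$$
individuals remain unacquired at all times. So a panel of size $\nu_0$ for $G$ can always be filled.

### 3.2. Both curves unknown

**Proposition 3.4.** *There is a policy with $\mathcal R_m\lesssim m^{-1/4}L^3$ for all $G\in\mathcal G$ and $W\in\mathcal W$.*

**Proof.** Put $\varepsilon=1/\lceil m^{1/4}\rceil$. The policy has three stages.

*Stage 1: test acquisition.* With $c=0$ and a panel of size $\nu_0$, make $\varepsilon^{-2}$ queries of $G$ at each grid point $\varepsilon,2\varepsilon,\dots,1$. This takes a time $t_1=\varepsilon^{-3}/\nu_0\asymp\varepsilon$. With probability at least $1-1/m$, all the empirical means are within $L\varepsilon$ of the truth. Choose $\hat G\in\mathcal G$ within $2L\varepsilon$ of these means, or arbitrarily if this is impossible. On the good event, $|\hat G-G|\le3L\varepsilon$ on the grid.

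Let $k^\uparrow$ denote $k$ rounded up to the grid. Then $k^\uparrow\le k+\varepsilon$ and $G(k^\uparrow)\ge\hat G(k)-3L\varepsilon$. The same holds with $G$ and $\hat G$ interchanged. Hence, for every plan,

$$E_{G,W}(k^\uparrow,c)\ge E_{\hat G,W}(k,c)-BL\varepsilon,\qquad E^*(\hat G,W)\ge E^*(G,W)-BL\varepsilon. \tag{3.1}$$

Put $b=\hat G(1)$. If $b\le6L\varepsilon$, the firm stops spending. In that case $E^*(G,W)\le pT\,G(1)\lesssim L\varepsilon$, so the loss is $O(L\varepsilon)$.

Suppose now that $b>6L\varepsilon$, so that $G(1)\ge b/2$. Concavity gives $G(z)\ge zG(1)$, and hence $u(t_1)\ge t_1b/4$. Whatever is spent later, $n(t)\ge2\kappa b\varepsilon$ for $t\ge t_1$. Moreover,
$$\Delta\le\sqrt{L/m}\lesssim\sqrt L\,\varepsilon^2,$$
which is less than $\kappa b\varepsilon$ for large $m$. So a panel of $\nu=\lfloor\kappa mb\varepsilon\rfloor$ active customers can be kept filled until time $T$. Put $N=\lceil\nu\varepsilon\rceil\asymp b\,\varepsilon^{-2}$.

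*Stage 2: test retention.* With $k=0$, apply Proposition 3.2 to $W$, using this panel and this $N$. This takes a time $O(L^3\varepsilon)$. With probability at least $1-1/m$, it gives $\hat W$ such that
$$\|H_{\hat W}-H_W\|_*\le\eta:=BL^2\varepsilon/\sqrt b .$$
For large $m$ we have $1/m\le\eta\le\frac12$.

*Stage 3: follow the estimated shadow price.* Let $(\hat k,\hat c)$ be optimal for $(\hat G,\hat W)$, with shadow price $\hat Q$. From now on, spend $\hat k^\uparrow(t)$ on acquisition, and choose the retention spending by tracking $\hat Q$.

Every plan under $\hat G$ has $a(T)\le Tb$. So if $Q$ is the shadow price of an optimal plan for $(\hat G,W)$ or for $(\hat G,\hat W)$, Proposition 2.4(b) gives

$$\Big|\int_0^Te^{-t}(H_{\hat W}-H_W)(Q)\,dt\Big|\lesssim\sqrt b\,\eta L\lesssim L^3\varepsilon. \tag{3.2}$$

First apply (2.2) to an optimal plan for $(\hat G,W)$, with $\tilde W=\hat W$. Take $\tilde c(t)$ to be the smallest minimizer of $z+Q(t)\hat W(z)$, so that the term $\Gamma$ vanishes. With (3.1) and (3.2), this gives

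$$E^*(\hat G,\hat W)\ge E^*(\hat G,W)-BL^3\varepsilon\ge E^*(G,W)-BL^3\varepsilon .$$

Let $(k,c)$ be the realized spending on $[0,T]$. Next apply (2.2) to $(\hat k,\hat c)$, with $\tilde W=W$ and $\tilde c=c$:

$$E_{\hat G,W}(\hat k,c)\ge E^*(\hat G,\hat W)-\Gamma_W(c,\hat Q)-BL^3\varepsilon .$$

The path $k$ differs from $\hat k^\uparrow$ only during a time $O(L^3\varepsilon)$, which changes the equity by $O(L^3\varepsilon)$. Using (3.1) once more, we obtain

$$E^*(G,W)-E_{G,W}(k,c)\le\Gamma_W(c,\hat Q)+BL^3\varepsilon .$$

Finally, $\hat Q\lesssim b$ and $bN^{-1/2}\lesssim\varepsilon$. Proposition 3.3 thus gives $\mathbb E\,\Gamma_W(c,\hat Q)\lesssim L^3\varepsilon$, conditionally on the good outcomes of the first two stages. The result follows from (1.4). ∎

### 3.3. Known retention curve

**Proposition 3.5.** *For each $W\in\mathcal W$ there is a policy with $\mathcal R_m\lesssim m^{-1/3}L^3$ for all $G\in\mathcal G$.*

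**Proof.** Put $\varepsilon=m^{-1/3}$ and $N=\lceil\nu_0\varepsilon\rceil\asymp\varepsilon^{-2}$. With $c=0$ and a panel of size $\nu_0$, apply Proposition 3.2 to $F=-G$. This takes a time $O(L^3\varepsilon)$ and gives an estimate $\hat G$. On the good event, Proposition 2.4(a) shows that

$$|D_{\hat G}(c,v)-D_G(c,v)|\le\delta:=BL^2\varepsilon\qquad\text{for all }c\text{ and }v. \tag{3.3}$$

Let $(\hat k,\hat c)$ be optimal for $(\hat G,W)$. Let $\hat u$ be its path under $\hat G$, and put $\hat P=P_{\hat u}$. From now on the firm spends $\hat c(t)$ on retention, and chooses the acquisition spending by tracking $\hat P$. Let $k$ be the realized acquisition spending, with path $u$, and write $\Gamma(k)=\Gamma_{-G}(k,\hat P)$. By Proposition 3.3, $\mathbb E\,\Gamma(k)\lesssim L^3\varepsilon$.

By Proposition 2.2(b), $E^*=\max_c\min_vD$, and $\hat u$ minimizes $D_{\hat G}(\hat c,\cdot)$. Hence (3.3) gives

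$$D_G(\hat c,\hat u)\ge E^*(G,W)-2\delta,\qquad \min_vD_G(\hat c,v)\ge D_G(\hat c,\hat u)-2\delta. \tag{3.4}$$

Let $k^\circ$ maximize $E_{G,W}(\cdot,\hat c)$, and let $u^\circ$ be its path. The second inequality of (3.4) and (2.3) give

$$\Gamma(k^\circ)+\|u^\circ-\hat u\|_{L^2}^2\lesssim\delta. \tag{3.5}$$

It remains to compare $u$ with $u^\circ$. Write $H=H_{-G}$, defined on all of $\mathbb R$, and $\ell=\ell_{-G}$. For $s>0$ and all $z,q$,
$$H(q\pm s)\le H(q)+\ell(z,q)\mp sG(z).$$
Apply this with opposite signs to $k$ and $k^\circ$, and add. We get

$$s\,|G(k)-G(k^\circ)|\le\ell(k,\hat P)+\ell(k^\circ,\hat P)+\big[2H(\hat P)-H(\hat P+s)-H(\hat P-s)\big].$$

The function $H$ is concave, with slopes in $[-\gamma,0]$. So the bracket, as a function of the price, is nonnegative and has integral at most $\gamma s^2$ over $\mathbb R$. By (2.1), its integral over time is $O(s^2)$. Integrating in time and optimizing over $s$ gives

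$$\|u-u^\circ\|_\infty^2\lesssim\Gamma(k)+\Gamma(k^\circ).$$

Together with (3.5), this shows that $\|u-\hat u\|_{L^2}^2\lesssim\Gamma(k)+\delta$. Now (2.3) and the first inequality of (3.4) give

$$E^*(G,W)-E_{G,W}(k,\hat c)\lesssim\Gamma(k)+\delta .$$

The realized retention spending differs from $\hat c$ only during a time $O(L^3\varepsilon)$. Taking expectations and using (1.4) completes the proof. ∎

## 4. LOWER BOUNDS

### 4.1. A market at the break-even point

Choose $\theta$ so that

$$\theta p\int_0^Te^{-(1+\rho)t}\,dt<1<\theta p\int_0^Te^{-(1+\rho/2)t}\,dt, \tag{4.1}$$

and denote the left-hand side by $1-\alpha$. Consider the exponential curves of the form used in [5],

$$G_0(k)=\frac\gamma2\big(1-e^{-2\theta k/\gamma}\big),\qquad W_\beta(c)=\rho-\beta\big(1-e^{-c/\chi}\big),\qquad 0\le\beta\le\rho/2 .$$

The parameter $\beta$ sets the retention ceiling. Write $E_\beta$ and $E_\beta^*$ for the equity and its optimum under $(G_0,W_\beta)$. Let
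$$S=\int_0^Te^{-t}(k+c)\,dt\le2$$
be the discounted spending of a plan.

**Proposition 4.1.** *There are $\chi>0$, $s_0>0$ and $\beta_*\in(0,\rho/2)$, depending only on $T,p,\gamma,\rho$, such that:*

(a) *$E_0\le-\alpha S$ for every plan;*

(b) *$E_\beta\le-\alpha S/2$ for every $\beta$ and every plan with $S\le s_0$;*

(c) *$E^*_{\beta_*}=0$, and there are plans with $S\ge s_0$ for which $E_{\beta_*}$ is arbitrarily close to $0$.*

**Proof.** Since $a\le\theta\int_0^tk\,ds$, the discounted revenue for $\beta=0$ is at most $(1-\alpha)\int_0^Te^{-t}k\,dt$. This gives (a).

Suppose for a moment that the churn rate were $\rho/2$ at no cost. Take $k=s$ on $[0,s]$ and $k=0$ afterwards. As $s\to0$, the cost is at most $s^2$, and the revenue divided by $s^2$ tends to the right-hand side of (4.1). So this plan is profitable for some small $s$. With $c\equiv\sqrt\chi$, we have $W_{\rho/2}(c)\to\rho/2$ and $c\to0$ as $\chi\to0$. We can therefore fix $\chi$ so that $E^*_{\rho/2}>0$.

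For any plan, $a\lesssim S$. Raising the parameter from $0$ to $\beta$ raises $x$ by $O(\beta S)$. Hence
$$E_\beta\le-\alpha S+B\beta S^2 .$$
This proves (b). Since the zero plan has zero equity, it also shows that $E^*_\beta=0$ for small $\beta$.

The equity of each plan is nondecreasing and uniformly Lipschitz in $\beta$. So $\beta_*=\max\{\beta:E^*_\beta=0\}$ lies in $(0,\rho/2)$. For $\beta>\beta_*$, optimal plans have positive equity, and therefore $S>s_0$ by (b). Letting $\beta\downarrow\beta_*$ gives (c). ∎

For small $\varepsilon>0$, consider two pairs of markets:

$$\text{Pair I:}\ \ \big(G_0,\,W_{(1\pm\varepsilon)\beta_*}\big),\qquad\qquad\text{Pair II:}\ \ \big((1\pm\varepsilon)G_0,\,W_{\beta_*}\big).$$

All four belong to $\mathcal G\times\mathcal W$. Within a pair, denote the equity by $E_\pm$ and its optimum by $E^*_\pm$.

**Proposition 4.2.** *For either pair and all small $\varepsilon$, every plan satisfies*

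$$E^*_--E_-\ge\kappa\varepsilon\ \text{ if }S\ge\varepsilon,\qquad E^*_+-E_+\ge\kappa\varepsilon\ \text{ if }S<\varepsilon .$$

**Proof.** Write $E_\circ=E_{\beta_*}$, which is nonpositive for every plan. We claim that

$$E_-\le-\kappa\varepsilon S,\qquad E^*_+\ge\kappa\varepsilon,\qquad E_\pm\le-\kappa S\ \text{ when }S\le s_0. \tag{4.2}$$

For Pair I, the equity of a fixed plan is convex in $\beta$. With Proposition 4.1(a), this gives

$$E_-\le(1-\varepsilon)E_\circ+\varepsilon E_0\le-\varepsilon\alpha S,\qquad E_+\ge(1+\varepsilon)E_\circ+\varepsilon\alpha S .$$

Parts (b) and (c) of Proposition 4.1 now give (4.2).

For Pair II, the elasticity $u/(e^u-1)$ of $1-e^{-u}$ lies in $[\kappa,1]$ for $u\le\gamma T$. The discounted revenue is $E+S$, so

$$E_-+S\le(1-\kappa\varepsilon)(E_\circ+S),$$
$$(1+\kappa\varepsilon)(E_\circ+S)\le E_++S\le(1+\varepsilon)(E_\circ+S).$$

Again (4.2) follows from parts (b) and (c).

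We have $E^*_-\ge0$. If $\varepsilon\le S\le s_0$, the third inequality of (4.2) gives $E_-\le-\kappa\varepsilon$. If $S>s_0$, the first one gives the same conclusion. Finally, if $S<\varepsilon$, then $E_+\le0$, while $E^*_+\ge\kappa\varepsilon$. ∎

### 4.2. Information before commitment

**Proposition 4.3.** *Every policy has regret $\gtrsim m^{-1/4}$ in one of the markets of Pair I with $\varepsilon=m^{-1/4}$. Every policy has regret $\gtrsim m^{-1/3}$ in one of the markets of Pair II with $\varepsilon=m^{-1/3}$.*

**Proof.** Let $\tau$ be the first time at which the discounted spending reaches $\varepsilon$, with $\tau=T$ if it never does. Then

$$\int_0^\tau(k+c)\,dt\le e^T\varepsilon. \tag{4.3}$$

The event $\{S\ge\varepsilon\}$ is determined by the seed and the observations up to $\tau$. Let $\mathbb P_\pm$ be the laws of any collection of data that determines these, and let $\mathrm{KL}$ be the relative entropy of $\mathbb P_-$ with respect to $\mathbb P_+$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that

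$$\mathbb P_-(S\ge\varepsilon)+\mathbb P_+(S<\varepsilon)\ge\tfrac12e^{-\mathrm{KL}} .$$

By Proposition 4.2 and (1.4), the two regrets add up to at least $\kappa\varepsilon e^{-\mathrm{KL}}-O(m^{-1/2})$. It suffices to show that $\mathrm{KL}=O(1)$.

For counting processes with predictable intensities $\lambda^\pm_j$, observed until $\tau$, the likelihood ratio formula [6, Chapter VI] gives

$$\mathrm{KL}=\mathbb E_-\sum_j\int_0^\tau\Big(\lambda_j^-\log\frac{\lambda_j^-}{\lambda_j^+}-\lambda_j^-+\lambda_j^+\Big)dt\le\mathbb E_-\sum_j\int_0^\tau\frac{(\lambda_j^--\lambda_j^+)^2}{\lambda_j^+}\,dt, \tag{4.4}$$

where $0/0=0$.

For Pair II, reveal the seed and all threshold crossings up to $\tau$. The crossings of the $\zeta_i$ have the same intensities in both markets. Each of the $m$ crossings of the $\xi_i$ contributes at most $4\varepsilon^2G_0(k)\le4\varepsilon^2\theta k$ to the last integrand in (4.4). By (4.3), $\mathrm{KL}\lesssim m\varepsilon^3=1$.

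For Pair I, (4.3) gives $u(\tau)\le\theta e^T\varepsilon$. So only individuals with $\xi_i\le\theta e^T\varepsilon$ can be acquired by time $\tau$, and their expected number is $O(m\varepsilon)$. Reveal the seed and all the $\xi_i$ at time $0$; their law is the same in both markets. For these individuals alone, reveal the crossing of $\zeta_i$ when it occurs, up to time $\tau$. These data determine everything that the firm sees until $\tau$.

Both churn rates are at least $\rho/2$, and they differ by $O(\varepsilon\min(c/\chi,1))$. Each such individual therefore contributes $O(\varepsilon^2c)$ to the last integrand in (4.4). By (4.3),
$$\mathrm{KL}\lesssim m\varepsilon\cdot\varepsilon^2\cdot\varepsilon=1. \qquad ∎$$

Theorem 1.1 follows from Propositions 3.4, 3.5 and 4.3.

**Remark 4.1.** The lower bound $m^{-1/4}$ does not depend on the convention that all cohorts share one value of $x$. Suppose instead that a customer can leave only after being acquired, so that $n'=a'-W(c)n$ and $n(0)=0$. Then
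$$n(t)=\int_0^ta'(s)\,e^{y(s)-y(t)}\,ds$$
is still convex in $\beta$, and $a'\le\theta k$. Proposition 4.1 and the Pair I case of Proposition 4.2 hold with the same proofs. The numbers of acquired and active individuals differ from their integrated drifts by martingales of variance $O(m)$, so Gronwall's inequality gives (1.4). The entropy bound is unchanged, since only individuals with $\xi_i\le\theta e^T\varepsilon$ can be active before $\tau$.

## 5. CONCLUSIONS

A firm in the total cost model can approach the optimal customer equity without knowing its cost functions. For a fixed horizon, bounded spending and diminishing returns, the best worst-case loss per individual is $m^{-1/4}$, up to a factor $\log^3m$. The policy that attains it tests acquisition briefly and then tests retention on the customers so gained. After that it follows a fixed path of shadow prices, and keeps learning the retention spending that each price calls for.

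The two curves are not equally valuable to know. Knowing the retention curve improves the worst-case rate to $m^{-1/3}$. Knowing the acquisition curve does not improve the exponent, even if the form of the retention curve is known as well. The reason is that prospects can be observed from the first day, while customers must be bought before they can be studied.

Some questions remain. Our constants deteriorate as $T$ grows, and we make no claim about an infinite horizon or about computing time. For the variant in Remark 4.1 we have only the lower bound. A matching upper bound by our method would need a counterpart of Proposition 2.3. The corresponding rates for the cost per customer model of [7] are also open.
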